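# Mirror descent without mirror steps for nonsmooth constrained convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror descent adapts to the geometry of a problem through a prox function ω. Each step minimizes ω plus a linear form over the feasible set, which is practical only in special cases. We show that this minimization can be dispensed with. Suppose that the feasible set has a separation oracle and lies between known concentric Euclidean balls of radii ρ and R. Let ω be bounded on it and strongly convex with respect to an arbitrary norm. A deterministic method attains the efficiency estimate of exact mirror descent, up to an absolute constant, using on average O((R/ρ)²) separation calls and subgradients of ω per objective subgradient. This overhead is independent of the accuracy, ω may be nonsmooth, and the norm need not be known. In particular, a constraint function that is strongly convex and Lipschitz on a neighborhood of the domain can serve as its own prox function. The resulting method returns feasible points. In high dimension, its numbers of objective calls and of constraint calls are both worst-case optimal up to constants.

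*Keywords:* Convex optimization, Mirror descent, Functional constraints, Oracle complexity

## 1. Introduction

We study the convex problem

$$
(\mathrm P)\qquad f_*=\min\{f(x): g(x)\le 0,\ x\in X\}, \tag{1.1}
$$

where $X\subset\mathbb R^n$ is a simple compact convex set and $f,g$ are accessed through values and subgradients. Denote the feasible set by $K$.

Suppose that $\|f'(x)\|_*\le L$ for some norm $\|\cdot\|$. Let $\omega$ be $\alpha$-strongly convex in that norm, with variation $\sup_K\omega-\inf_K\omega\le\Theta$. Mirror descent (MD) [4,17] starts at the minimizer of $\omega$ and repeats the step

$$
x_{k+1}=\arg\min\{\langle \eta f'(x_k)-\omega'(x_k),x\rangle+\omega(x): x\in K\}. \tag{1.2}
$$

For a suitable $\eta$, the average $\hat x$ of $N$ iterates satisfies

$$
f(\hat x)-f_*\le O(1)\,L\sqrt{\frac{\Theta}{\alpha N}}. \tag{1.3}
$$

One would like to choose the norm and $\omega$ so as to minimize this estimate. The choice is severely limited by the need to solve (1.2).

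The CoMirror method of Beck, Ben-Tal, Guttmann-Beck and Tetruashvili [3] takes mirror steps over $X$ only, and follows a subgradient of $g$ at infeasible points. Its estimate therefore reflects the geometry of $X$, which can be much worse than that of $K$. To obtain feasible solutions, [3, Section 2.2] assumes that $g$ is strongly convex in the chosen norm, and uses this for a perturbation bound. The assumption also means that *$g$ is itself a prox function for $K$*, although one known only through an oracle. This leads to our question: can (1.3) be attained cheaply from subgradients of the prox function alone?

Solving (1.2) approximately is expensive. In the usual analysis the errors of the steps are added to $\Theta$, so they must be of order $\Theta/N$. Theorem 2.2(c) shows that a single minimization to this accuracy can require order $N^2$ oracle calls, that is, order $\varepsilon^{-4}$ calls for a target error $\varepsilon$.

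We show that a number of calls per step independent of $N$ is enough.

- **General prox functions.** If $K$ lies between known concentric Euclidean balls of radii $\rho$ and $R$, a deterministic method attains (1.3) with $N$ objective calls and $O((R/\rho)^2N)$ calls to $g$ and $\omega$ (Theorem 2.1 and Corollary 2.1). It needs numerical bounds on the parameters, but neither smoothness of $\omega$ nor access to the norm.
- **Strongly convex constraints.** If $g$ is strongly convex and Lipschitz on a specified neighborhood of $X$ and a Slater point exists, we may take $\omega=g$. When the dimension is unrestricted, both oracle counts are then optimal up to constants, even among randomized methods (Corollary 2.2 and Theorem 2.2).
- **Memory and the simplex.** Randomized variants attain the same estimate in expectation and store $O(1)$ vectors. On the simplex, if $\omega$ satisfies its assumptions on an $\ell_1$-neighborhood of $K$, the radii can be measured in $\ell_1$ at the price of a factor $O(\ln^2 n)$ in the overhead (Theorem 2.3).

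The saving is in objective calls, and we do not claim a reduction in total arithmetic. The ratio $R/\rho$ may depend on $n$. When it is large, solving (1.2) by cutting planes [20] can take fewer calls, though their number per step grows with both $n$ and $\ln N$. Our optimality statement concerns a class of problems. For particular geometries MD itself can be beaten [5].

Switching between objective and constraint subgradients goes back to Polyak [18], and later non-Euclidean variants such as [2] retain exact mirror steps. Methods based on separation or membership oracles [7,9,14] avoid projections onto $K$ and have Euclidean estimates. Such estimates can lose a power of the dimension relative to (1.3) [6]. Our feasibility loop is that of [9,18]. Gradient sliding [12] replaces the proximal map of a nonsmooth term by inner iterations, but its outer estimate still involves a simple prox function. We know of no earlier method that attains (1.3) for a general black-box $\omega$ with an overhead independent of the accuracy.

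Several ingredients have precedents. Our table of subgradients and its randomized replacement resemble SAGA [8] and ProxSkip [15], whose analyses use Lipschitz gradients. The concave term in our potential is a dual counterpart of sup-convolution [13]. Its entropic version resembles Sherman's regularizer [19].

Section 2 presents the methods, their analysis and the lower bounds. Section 3 applies them to a total-variation constraint.

## 2. Functional constraints and black-box prox functions

We use two norms. The arbitrary norm $\|\cdot\|$ determines the efficiency estimate. The *base norm* $|\cdot|$, with dual $|\cdot|_*$, determines the overhead. It is Euclidean except in the simplex setting of Section 2.3 and Section 3, where it is $\ell_1$. Let $B(x,s)$ be the closed ball in the base norm, and put $K_s=K+B(0,s)$.

The function $g$ is convex on $\mathbb R^n$. We say that $u\in K$ has *depth* $s$ if $g\le0$ on $B(u,s)$. Our assumptions are as follows.

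- **(A1)** $X\subseteq B(x_0,R)$ for a known $x_0\in X$. Some $\bar x\in K$, not necessarily known, has depth $\rho$, where $0<\rho\le R$.
- **(A2)** $\omega$ is convex on $K_\rho$, with variation at most $\Theta$ there. For some $\alpha>0$ and $q\ge2$, every subgradient $\omega'(y)$ at an interior point $y$ of $K_\rho$ satisfies

$$
\omega(u)\ge\omega(y)+\langle\omega'(y),u-y\rangle+\frac{\alpha}{q}\|u-y\|^q\qquad(u\in K_\rho). \tag{2.1}
$$

- **(A3)** $f$ is convex on $K$, and its oracle returns subgradients with $\|f'(x)\|_*\le L$.

Strong convexity is the case $q=2$. Larger $q$ allows uniformly convex prox functions (see [11] for this notion). Corollary 2.1 treats a function $\omega$ given only on $K$.

Put $\Delta=(\Theta/\alpha)^{1/q}$, and for a budget of $N$ objective calls set

$$
\gamma=N^{-1/q},\qquad \eta=\frac1{\gamma NL\Delta}. \tag{2.2}
$$

In the algorithms and their analysis we **normalize $\Theta=\rho=1$**, by dividing $\omega$ by $\Theta$ and changing the unit of length. This replaces $R$ by $R/\rho\ge1$ and leaves $L\Delta$ unchanged. A *minorant* is an affine function $\ell$ with $\ell\le\omega$ on $K_1$.

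**Lemma 2.1.** *Let $y\in K_{1/2}$ and $\|d\|_*\le L$.*

(i) *We have $\eta|d|_*\le 3/(2\sqrt N)$, and $\eta|\langle d,u-u'\rangle|\le 3/(\gamma N)$ for $u,u'\in K$.*

(ii) *The vector $a^+=\omega'(y)-\eta d$ satisfies $|a^+|_*\le4$, and*

$$
\ell^+(u)=\omega(y)+\langle a^+,u-y\rangle-1/N
$$

*is a minorant. For every minorant $\ell$ with slope $a$,*

$$
\ell(u)-\ell^+(u)\le\langle a^+-a,y-u\rangle+1/N. \tag{2.3}
$$

(iii) *If $g(z)>0$ and $u$ has depth $s$, then $g'(z)\ne0$ and $\langle g'(z),z-u\rangle\ge s|g'(z)|_*$.*

**Proof.** Suppose that $z\in K$ and $z\pm e\in K_1$. Adding (2.1) at $z$ for these two points gives $\alpha\|e\|^q/q\le1$. Hence $\|e\|\le q^{1/q}\Delta\le\frac32\Delta$. This applies whenever $|e|\le1$, and also to $e=(u-u')/2$ with $z=(u+u')/2$. Since $\gamma N\ge\sqrt N$, part (i) follows.

The inclusion $B(y,1/2)\subseteq K_1$ and the bound on the variation give $|\omega'(y)|_*\le2$. Thus $|a^+|_*\le4$. By Young's inequality,

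$$
\eta|\langle d,u-y\rangle|\le\frac{\|u-y\|}{\Delta}N^{-(1-1/q)}\le\frac\alpha q\|u-y\|^q+\frac1N .
$$

Together with (2.1), this shows that $\ell^+$ is a minorant. Inequality (2.3) follows from $\ell(y)\le\omega(y)$.

For (iii), note that $\langle g'(z),z-u-e\rangle\ge g(z)-g(u+e)>0$ whenever $|e|\le s$. □

### 2.1. The deterministic method

Exact MD can be viewed as maintaining one minorant. It changes the slope by $-\eta f'(x_k)$ and then looks for a point at which $\omega$ has the new slope. That search is problem (1.2).

The method in Box I maintains $P$ slopes and does not search. It replaces each slope by whatever subgradient the oracle returns, and responds to the discrepancy with one projected step. Here $\Pi_X$ is the Euclidean projection onto $X$.

> **Box I. Deterministic method** (normalized units)
>
> **Initialization:** $P=\lceil 8R^2\rceil$, $z=x_0$, $a_1=\dots=a_P=0$.
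>
> **General step:** for $k=1,\dots,N$:
>
> 1. For $i=1,\dots,P$:
>    - (a) While $g(z)>0$, set $z\leftarrow\Pi_X\big(z-\gamma g'(z)/|g'(z)|\big)$.
>    - (b) Set $z_i=z$ and $b_i=\omega'(z+a_i/8)$. Then set $z\leftarrow\Pi_X\big(z-(b_i-a_i)/16\big)$.
> 2. Set $x_k=\frac1P\sum_i z_i$ and $d_k=f'(x_k)$.
> 3. Set $a_i\leftarrow b_i-\eta d_k$ for every $i$.
>
> **Output:** $\hat x=\frac1N\sum_k x_k$.

For nonsmooth $\omega$ the discrepancy $b_i-a_i$ need not be small, and the step in 1(b) incurs an error proportional to its square. The shift $a_i/8$ in the query point lets us cancel this error with a *concave* term in the potential. For a minorant $\ell$ with slope $a$, define

$$
E_u(\ell)=\omega(u)-\ell(u)-\frac{|a|^2}{16}.
$$

**Lemma 2.2.** *Let $z,u\in K$, and let $\ell$ be a minorant with slope $a$, where $|a|\le4$. Put*

$$
y=z+a/8,\qquad b=\omega'(y),\qquad z^+=\Pi_X\big(z-(b-a)/16\big).
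$$

*For every $d$ with $\|d\|_*\le L$, the minorant $\ell^+$ of Lemma 2.1 satisfies*

$$
E_u(\ell^+)-E_u(\ell)+8|z^+-u|^2-8|z-u|^2\le-\eta\langle d,z-u\rangle+\frac2N. \tag{2.4}
$$

**Proof.** The point $y$ lies in $K_{1/2}$. Write $v=b-a$ and $w=a^+-a=v-\eta d$. By (2.3) and the identity $|a^+|^2-|a|^2=2\langle a,w\rangle+|w|^2$,

$$
\begin{aligned}
E_u(\ell^+)-E_u(\ell)&\le\Big\langle w,z+\frac a8-u\Big\rangle-\frac{\langle a,w\rangle}{8}-\frac{|w|^2}{16}+\frac1N\\
&=\langle w,z-u\rangle-\frac{|w|^2}{16}+\frac1N .
\end{aligned}
$$

Since the projection is nonexpansive,

$$
8|z^+-u|^2-8|z-u|^2\le-\langle v,z-u\rangle+\frac{|v|^2}{32}.
$$

Add these inequalities and use $|v|^2\le2|w|^2+2\eta^2|d|^2$. The remaining quadratic term is $\eta^2|d|^2/16$, which is at most $1/N$ by Lemma 2.1(i). □

We can now prove the main result.

**Theorem 2.1.** *Assume (A1) and (A2), and let $P=\lceil8(R/\rho)^2\rceil$. Run Box I with arbitrary vectors $d_k$ satisfying $\|d_k\|_*\le L$, each of which may be chosen after $x_k$ is seen. Then every $x_k$ lies in $K$, and*

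$$
\max_{u\in K}\frac1N\sum_{k=1}^N\langle d_k,x_k-u\rangle\le 8L\Big(\frac{\Theta}{\alpha N}\Big)^{1/q}. \tag{2.5}
$$

*The method uses $PN$ subgradients of $\omega$, at most $2PN$ calls to $g$, and at most $2PN$ projections onto $X$. If (A3) holds and $d_k=f'(x_k)$, then $\hat x$ is feasible and $f(\hat x)-f_*$ is at most the right-hand side of (2.5).*

**Proof.** Let $u\in K$ have depth $s\ge\gamma$. By Lemma 2.1(iii), each constraint step 1(a) decreases $|z-u|^2$ by at least $2\gamma s-\gamma^2\ge\gamma s$. Taking $u=\bar x$ shows that every while loop terminates. Thus all $z_i$ and $x_k$ lie in $K$. By induction and Lemma 2.1(ii), $|a_i|\le4$ throughout.

Attach a minorant $\ell_i$ to each index $i$, initially the constant $\inf_{K_1}\omega$, and set

$$
\Phi_u=\frac1P\Big(\sum_{i=1}^PE_u(\ell_i)+8|z-u|^2\Big).
$$

Initially $\Phi_u\le2$, and at all times $\Phi_u\ge-1$.

At step 1(b) of round $k$, replace $\ell_i$ by the minorant $\ell^+$ corresponding to $d=d_k$. The algorithm does not know $d_k$ yet. This causes no difficulty, because (2.4) holds for every admissible $d$ and the new slope is first used in the next round.

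By (2.4), the $P$ steps 1(b) of round $k$ change $\Phi_u$ by at most $-\eta\langle d_k,x_k-u\rangle+2/N$ in total. Let $J$ be the total number of constraint steps. Summing over the run gives

$$
\eta\sum_{k=1}^N\langle d_k,x_k-u\rangle+\frac{8\gamma s}{P}J\le5. \tag{2.6}
$$

For an arbitrary $u\in K$, the point $(1-\gamma)u+\gamma\bar x$ has depth $\gamma$. Applying (2.6) to it and using Lemma 2.1(i), we obtain

$$
\eta\sum_{k=1}^N\langle d_k,x_k-u\rangle\le5+N\gamma\cdot\frac3{\gamma N}=8.
$$

Division by $\eta N$ proves (2.5).

Next apply (2.6) with $u=\bar x$ and $s=1$. Lemma 2.1(i) gives $8\gamma J/P\le5+3/\gamma\le8/\gamma$. Hence $J\le P/\gamma^2\le PN$, which proves the counts. The last assertion follows from convexity of $f$. □

Inequality (2.5) is the usual regret bound of MD. It therefore also gives the MD estimates for online convex optimization, for bounded stochastic subgradients, and for variational inequalities with bounded monotone operators.

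**Corollary 2.1.** *Let $K$ be a convex body with a separation oracle, and suppose that $B(x_0,\rho)\subseteq K\subseteq B(x_0,R)$ for a known $x_0$. Suppose that (A2) holds with $K$ in place of $K_\rho$. Then the conclusions of Theorem 2.1 hold with $16$ in place of $8$ in (2.5), and with separation calls in place of calls to $g$. The functions $f$ and $\omega$ are queried only in $K$.*

**Proof.** Take $X=B(x_0,R)$, and let $g$ be the distance to $K$. The algorithm needs only to test $z\in K$ and to obtain a vector with the property in Lemma 2.1(iii). Any separating normal has this property.

The map $x\mapsto(x+x_0)/2$ sends $K_\rho$ into $K$. Hence $\omega((x+x_0)/2)$ satisfies (A2) with the same $\Theta$ and with modulus $2^{-q}\alpha$. Apply Theorem 2.1 to this function. □

### 2.2. The constraint as a prox function

We return to the situation of [3, Section 2.2], under the following assumption.

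- **(A4)** $X\subseteq B(x_0,R)$ with $x_0\in X$, and $\sigma=-\min_Xg>0$. On $X+B(0,\sigma/L_g)$, the function $g$ is $L_g$-Lipschitz in the Euclidean norm and $m$-strongly convex in $\|\cdot\|$. The constants are known, and $L_gR\ge\sigma$.

Compared with [3], this requires strong convexity on a neighborhood of $X$ but does not require differentiability. In particular, $g$ may be the maximum of several constraints. Define

$$
\nu=\frac{L^2\sigma}{m\varepsilon^2},\qquad \kappa=\frac{L_gR}{\sigma}.
$$

**Corollary 2.2.** *Under (A3) and (A4), Box I with $\omega=g$ finds a feasible $\varepsilon$-optimal point using $N=\lceil192\nu\rceil$ calls to $f$ and at most $3\lceil8\kappa^2\rceil N$ calls to $g$.*

**Proof.** The minimizer of $g$ over $X$ has depth $\rho=\sigma/L_g$. On $K_\rho$ we have $-2\sigma\le g\le\sigma$. Apply Theorem 2.1 with $q=2$, $\alpha=m$ and $\Theta=3\sigma$. □

The objective count involves neither the size of $X$ nor any constant attached to the norm. To show that both counts are optimal, we use the following argument of Garg, Kothari, Netrapalli and Sherif [10].

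**Lemma 2.3.** *Let $h(y)=\max_{j\le T}\xi_jy_j$ on $\mathbb R^T$, where the $\xi_j$ are independent uniform signs. Let the oracle return $h(y)$ and the gradient of the first maximizing term. If a randomized method outputs $y$ with $h(y)<0$ with probability at least $1/2$, then its expected number of queries is at least $T/4-1$.*

**Proof.** At a query $y$, reveal the unknown signs in order of decreasing $|y_j|$, breaking ties by increasing index. Stop at the first with $\xi_jy_j\ge0$. The signs revealed so far determine the oracle's answer, and the others remain independent and uniform. Each query reveals at most two new signs in conditional expectation.

Treat the output as one further query. If $h(y)<0$ there, all $T$ signs have been revealed. Hence $T/2\le2(\mathbb EQ+1)$, where $Q$ is the number of queries. □

**Theorem 2.2.** *Fix the parameters in (A3) and (A4), with $\kappa\ge24$. Consider randomized methods that work in every dimension and for every admissible oracle. They may know the norm and may query anywhere. In the worst case, their expected numbers of calls satisfy the following bounds.*

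(a) *If $\nu\ge32$, returning a feasible point with expected error at most $\varepsilon$ requires at least $\nu/16$ calls to $f$.*

(b) *If $\nu\ge32$, the same task requires at least $\kappa^2\nu/4096$ calls to $g$, even if $f$ is known.*

(c) *If $0<\delta\le1/8$, minimizing $g$ over $X$ with expected error at most $\delta\sigma$ requires at least $\kappa^2/(8192\delta^2)$ calls to $g$.*

**Proof.** Rescaling $x$, $g$, the norm and $f$ leaves $\kappa$ and $\nu$ unchanged. We may therefore assume $R=2$, $\sigma=1$, $m=2$ and $L=1$. Then $L_g=\kappa/2\ge12$ and $\nu=1/(2\varepsilon^2)$, so $\varepsilon\le1/8$ in (a) and (b). Take $X=B(0,2)$. We use repeatedly that $\lfloor r\rfloor/4-1\ge r/8$ for $r\ge10$.

For (a), take

$$
T=\lfloor1/(4\varepsilon^2)\rfloor,\qquad f=h,\qquad g(y)=|y|^2-1,
$$

with the Euclidean norm. Then $f_*=-T^{-1/2}\le-2\varepsilon$. By Markov's inequality, the output has $h<0$ with probability at least $1/2$. Lemma 2.3 gives at least $1/(32\varepsilon^2)=\nu/16$ calls.

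For (b), put $T=\lfloor(L_g/(16\varepsilon))^2\rfloor$ and $\lambda=L_g/(4\sqrt T)$, so that $4\varepsilon\le\lambda\le1$. On $\mathbb R\times\mathbb R^T$ define

$$
\|(t,y)\|^2=t^2+\lambda|y|^2,\qquad f(t,y)=t,
$$

$$
g(t,y)=t^2-1+\lambda(1+|y|^2)+\frac{L_g}{2}h(y).
$$

The function $g$ is $2$-strongly convex in this norm. Its Euclidean Lipschitz constant on $B(0,3)$ is at most $6+L_g/2\le L_g$. Since $h(y)\ge-|y|/\sqrt T$,

$$
g(t,y)\ge t^2-1+\lambda(1-|y|)^2,
$$

with equality at $y=-\xi/\sqrt T$. Thus $\sigma=1$ and $f_*=-1$.

A feasible point with $h(y)\ge0$ has $t^2\le1-\lambda$, so its error is at least $\lambda/2\ge2\varepsilon$. Markov's inequality and Lemma 2.3 give at least $L_g^2/(2048\varepsilon^2)=\kappa^2\nu/4096$ calls.

For (c), use the same $g$ with $\delta$ in place of $\varepsilon$. If $h(y)\ge0$, then $g(t,y)+1\ge\lambda\ge2\delta$, and the same argument applies. □

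Part (c) concerns problem (1.2) with a zero linear term. With $\delta$ of order $1/N$, it shows that one accurate mirror step can cost order $\kappa^2N^2$ calls. The entire run in Corollary 2.2 costs $O(\kappa^2N)$.

### 2.3. Randomized variants and the simplex

The table of $P$ slopes can be replaced by a single slope that is renewed with probability $1/P$. We describe this in two settings, again in normalized units.

In the *Euclidean setting*, $P=\lceil8R^2\rceil$. The state is $(z,a)$, initially $(x_0,0)$, and the query point is $y=z+a/8$.

In the *simplex setting*,

$$
X=\Big\{x\ge0:\sum_jx_j\le R\Big\},\qquad n\ge2,
$$

and the base norm is $\ell_1$. Put $\Lambda=\ln(n+1)$, $P=(16R\Lambda)^2$ and $\phi(t)=1-t^2/32$. The state is a pair of vectors $(\zeta,a)$, initially $(0,0)$. With subscripts now denoting coordinates, it determines

$$
\pi_j=\frac{e^{R\Lambda\zeta_j}}{1+\sum_le^{R\Lambda\zeta_l}\phi(a_l)},\qquad z_j=R\pi_j\phi(a_j),\qquad y_j=z_j+\frac{\pi_ja_j}{16\Lambda}.
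$$

If $|a|_*\le4$, then $\phi(a_j)\in[1/2,1]$ and $\sum_j\pi_j\le2$. Hence $z\in X$ and $|y-z|\le1/2$.

> **Box II. Randomized method** (normalized units)
>
> Repeat until $N$ points $x_k$ have been recorded.
>
> - If $g(z)>0$, put $e=g'(z)/|g'(z)|_*$. Set $z\leftarrow\Pi_X(z-\gamma e)$ in the Euclidean setting, or $\zeta\leftarrow\zeta-\gamma e/(R^2\Lambda)$ in the simplex setting.
> - Otherwise:
>   1. Put $b=\omega'(y)$ and $v=b-a$.
>   2. With probability $1/P$, record $z$ as the next $x_k$, compute $d_k=f'(x_k)$, and set $a\leftarrow b-\eta d_k$.
>   3. Set $z\leftarrow\Pi_X(z-v/16)$ in the Euclidean setting, or $\zeta\leftarrow\zeta-v/P$ in the simplex setting.
>
> **Output:** $\hat x=\frac1N\sum_k x_k$.

The analysis on the simplex uses the function

$$
W(\zeta,a)=\frac1\Lambda\ln\Big(1+\sum_je^{R\Lambda\zeta_j}\phi(a_j)\Big).
$$

**Lemma 2.4.** *In the simplex setting, let $a,b,a^+$ have $\ell_\infty$-norm at most $4$. Put $p=1/P$, $v=b-a$ and $w=a^+-a$. Then*

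$$
\begin{aligned}
&(1-p)W(\zeta-pv,a)+pW(\zeta-pv,a^+)-W(\zeta,a)\\
&\qquad\le p\Big(-\langle v,z\rangle-\langle w,y-z\rangle+\frac{|v-w|_*^2}{32}\Big).
\end{aligned}\tag{2.7}
$$

**Proof.** Let $\theta=pR\Lambda$. Then $\theta^2=p/256$ and $|\theta v_j|\le1$. By $\ln r\le r-1$, the left-hand side of (2.7) is at most $\Lambda^{-1}\sum_j\pi_jD_j$, where

$$
D_j=(e^{-\theta v_j}-1)\phi(a_j)+pe^{-\theta v_j}\big(\phi(a_j^+)-\phi(a_j)\big).
$$

The difference $\phi(a_j^+)-\phi(a_j)$ equals $-a_jw_j/16-w_j^2/32$, and its absolute value is at most $|w_j|/4$. For $|r|\le1$ we have $e^{-r}\le1-r+r^2$ and $|e^{-r}-1|\le2|r|$. Therefore

$$
D_j\le-\theta v_j\phi(a_j)-\frac{pa_jw_j}{16}+\Big[\theta^2v_j^2-\frac{pw_j^2}{32}+\frac{p\theta|v_jw_j|}{2}\Big].
$$

Since $\theta|v_jw_j|/2\le w_j^2/64+4\theta^2v_j^2$ and $4p\le1$, the bracket is at most

$$
\frac{pv_j^2}{128}-\frac{pw_j^2}{64}\le\frac{p(v_j-w_j)^2}{64}.
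$$

Multiply by $\pi_j/\Lambda$ and sum, using $\sum_j\pi_j\le2$ and $\Lambda\ge1$. □

**Theorem 2.3.** *Assume (A1)–(A3) with the base norm of the chosen setting. Box II terminates almost surely, makes $N$ calls to $f$, and returns $\hat x\in K$ with*

$$
\mathbb Ef(\hat x)-f_*\le8L\Big(\frac{\Theta}{\alpha N}\Big)^{1/q}.
$$

*It stores $O(1)$ vectors, and its expected number of iterations is at most $2PN$. Here $P=\lceil8(R/\rho)^2\rceil$ in the Euclidean setting, and $P=256(R/\rho)^2\ln^2(n+1)$ in the simplex setting.*

**Proof.** Maintain one minorant $\ell$ with slope $a$, initially the constant $\inf_{K_1}\omega$. Replace it as in Lemma 2.1(ii) whenever $a$ is renewed. In particular, $|a|_*\le4$ throughout. Fix $u\in K$ of depth $s\ge\gamma$, and define

$$
\Phi_u=\begin{cases}
E_u(\ell)+\frac8P|z-u|^2&\text{in the Euclidean setting},\\[2pt]
\omega(u)-\ell(u)+W(\zeta,a)-\langle\zeta,u\rangle&\text{in the simplex setting}.
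\end{cases}
$$

This potential has three properties.

First, $\Phi_u\le2$ initially and $\Phi_u\ge-1$ always. On the simplex, this follows from $W(0,0)=1$ and

$$
W(\zeta,a)\ge R\max\{0,\max_j\zeta_j\}-\frac{\ln2}{\Lambda}\ge\langle\zeta,u\rangle-1.
$$

Second, at a feasible $z$ the conditional expectation of the change in $\Phi_u$ is at most

$$
\frac1P\Big(-\eta\langle f'(z),z-u\rangle+\frac2N\Big).
$$

In the Euclidean setting this is (2.4) divided by $P$. On the simplex, take $a^+=b-\eta f'(z)$. By (2.3) and (2.7), the expected change is at most

$$
\frac1P\Big(\langle w-v,z-u\rangle+\frac1N+\frac{|v-w|_*^2}{32}\Big).
$$

The claim follows from $w-v=-\eta f'(z)$ and Lemma 2.1(i).

Third, a constraint step decreases $\Phi_u$ by at least $8\gamma s/P$. The Euclidean case was shown in the proof of Theorem 2.1. On the simplex, Hoeffding's lemma gives, for every vector $c$,

$$
W(\zeta-c,a)\le W(\zeta,a)-\langle c,z\rangle+\tfrac12R^2\Lambda|c|_*^2 .
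$$

By Lemma 2.1(iii), the decrease is at least $\gamma s/(2R^2\Lambda)\ge8\gamma s/P$.

Let $k_t$ and $J_t$ count the objective calls and the constraint steps in the first $t$ iterations, frozen after termination. The three properties give

$$
\mathbb E\Big[\eta\sum_{k\le k_t}\langle d_k,x_k-u\rangle+\frac{8\gamma s}{P}J_t\Big]\le5. \tag{2.8}
$$

With $u=\bar x$, this yields $\mathbb EJ_t\le PN$ as in the proof of Theorem 2.1. The expected number of feasible iterations is also at most $PN$, since each records a point with probability $1/P$. This proves termination and the iteration bound.

Finally, apply (2.8) to $u=(1-\gamma)x^*+\gamma\bar x$, where $x^*$ solves (P). Drop the nonnegative term containing $J_t$ and let $t\to\infty$ by bounded convergence. The error estimate then follows as in Theorem 2.1. □

## 3. Application to total-variation constraints

We illustrate the estimates on the domain used for deblurring in [3], with the total variation placed in the constraint. Consider square images with $n\ge4$ pixels. Let the matrix $A$ list all horizontal and vertical differences together with the mean intensity, so that

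$$
\|x\|:=\|Ax\|_1=\mathrm{TV}(x)+|\mathrm{mean}(x)|
$$

is a norm. The matrix has $M\le2n$ rows, and its columns have $\ell_1$-norm at most $5$. For a convex loss $f$ that is $L$-Lipschitz in this norm, consider

$$
\min\Big\{f(x):\ \|Ax\|_1\le\tau,\ \ x\ge0,\ \ \sum_jx_j\le R\Big\},\qquad 0<\tau\le5R. \tag{3.1}
$$

A prox function suited to this feasible set is

$$
\omega(x)=\tfrac12\|Ax\|_r^2,\qquad r=1+1/\ln M.
$$

The function $\frac12\|\cdot\|_r^2$ is $(r-1)$-strongly convex in $\ell_r$ [1], and $\|v\|_1\le e\|v\|_r$ on $\mathbb R^M$. Hence (2.1) holds with $q=2$ and $\alpha=1/(e^2\ln M)$. An exact mirror step would be a constrained nonlinear problem coupling all pixels. A gradient of $\omega$ costs $O(n)$ operations.

In the simplex setting, $\bar x=0$ has depth $\rho=\tau/5$. On $K_\rho$ we have $\|Ax\|_1\le2\tau$, so $\Theta=2\tau^2$ is admissible. For $\varepsilon\le L\tau$, Theorem 2.3 gives a feasible point with expected error at most $\varepsilon$ using

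$$
O\Big(\frac{L^2\tau^2\ln n}{\varepsilon^2}\Big)\ \text{calls to } f
\qquad\text{and}\qquad
O\Big(\frac{L^2R^2\ln^3n}{\varepsilon^2}\Big)\ \text{expected iterations}.
$$

Apart from the calls to $f$, each iteration costs $O(n)$ operations.

For this class of losses, the estimate of entropic CoMirror uses $\|f'\|_\infty\le5L$ and allows $O(L^2R^2\ln n/\varepsilon^2)$ objective calls. Our estimate replaces the total intensity $R$ by the variation $\tau$, while the iteration bound grows by a factor $O(\ln^2n)$. For a piecewise constant image with intensities of order one and edges of total length of order $\sqrt n$, we have $R\asymp n$ and $\tau\asymp\sqrt n$. The bound on objective calls then improves by a factor of order $n$. This is a comparison of worst-case guarantees; we report no numerical experiments.

## References

[1] K. Ball, E.A. Carlen, E.H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, Invent. Math. 115 (1994) 463–482.

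[2] A. Bayandina, Adaptive mirror descent for constrained optimization, arXiv:1705.02029, 2017.

[3] A. Beck, A. Ben-Tal, N. Guttmann-Beck, L. Tetruashvili, The CoMirror algorithm for solving nonsmooth constrained convex problems, Oper. Res. Lett. 38 (2010) 493–498.

[4] A. Beck, M. Teboulle, Mirror descent and nonlinear projected subgradient methods for convex optimization, Oper. Res. Lett. 31 (2003) 167–175.

[5] B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina, The first-order oracle complexity of Lipschitz convex optimization in nondual settings, arXiv:2609.20687, 2026.

[6] C. Cheng, D. Levy, J.C. Duchi, Geometry, computation, and optimality in stochastic optimization, arXiv:1909.10455.

[7] D. Dadush, C. Hojny, S. Huiberts, S. Weltge, A simple method for convex optimization in the oracle model, in: Proc. IPCO, 2022.

[8] A. Defazio, F. Bach, S. Lacoste-Julien, SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives, in: Proc. NIPS, 2014.

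[9] D. Garber, B. Kretzu, New projection-free algorithms for online convex optimization with adaptive regret guarantees, in: Proc. COLT, 2022.

[10] A. Garg, R. Kothari, P. Netrapalli, S. Sherif, No quantum speedup over gradient descent for non-smooth convex optimization, in: Proc. ITCS, 2021.

[11] A. Juditsky, Y. Nesterov, Primal-dual subgradient methods for minimizing uniformly convex functions, arXiv:1401.1792, 2014.

[12] G. Lan, Gradient sliding for composite optimization, Math. Program. 159 (2016) 201–235.

[13] J.-M. Lasry, P.-L. Lions, A remark on regularization in Hilbert spaces, Israel J. Math. 55 (1986) 257–266.

[14] Z. Mhammedi, Efficient projection-free online convex optimization with membership oracle, arXiv:2111.05818, 2021.

[15] K. Mishchenko, G. Malinovsky, S. Stich, P. Richtárik, ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!, in: Proc. ICML, 2022.

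[16] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.

[17] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[18] B.T. Polyak, A general method for solving extremal problems, Sov. Math. Dokl. 8 (1967) 593–597. See also [16, Section 3.2].

[19] J. Sherman, Area-convexity, ℓ∞ regularization, and undirected multicommodity flow, in: Proc. STOC, 2017.

[20] P.M. Vaidya, A new algorithm for minimizing convex functions over convex sets, Math. Program. 73 (1996) 291–341.
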